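\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\BP}{\mathrm{BP}}
\newcommand{\Rec}{\mathrm{Rec}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\begin{document}

\title{The RIC threshold of polynomial-time sparse recovery:\\ its exact value up to order $3K/2$ and bounds for higher orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sharp bound on the restricted isometry constant (RIC) for the first iteration of generalized orthogonal matching pursuit, $\delta_{K+N}<1/\sqrt{K/N+1}$, is also the sharp bound for basis pursuit when $N\ge K/3$. We ask what the sharp bound is when every polynomial-time algorithm is allowed. For fixed $4/3<t\le 3/2$ and fixed
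\[
\delta<\frac{t}{4-t},
\]
we give a polynomial-time algorithm that recovers every $K$-sparse signal from noiseless measurements whenever $\delta_{tK}\le\delta$. This is optimal, since above $t/(4-t)$ the measurements need not determine the signal. The method also works under $\delta_{2K}\le0.72$. For large $t$ it works up to the restricted condition number
\[
\frac{1+\delta}{1-\delta}=4t-1-O\Big(\frac{\log t}{t}\Big),
\]
while basis pursuit stops below $4t-2$. Assuming the randomized Exponential Time Hypothesis, we prove that no polynomial-time algorithm reaches $4t-1$. Under this hypothesis the threshold for large $t$ is thus determined up to a vanishing additive error.
\end{abstract}

\section{Introduction}
Compressive sensing seeks a $K$-sparse vector $x\in\R^n$ from measurements $y=Ax$. The usual hypothesis on $A$ is the restricted isometry property of Cand\`es and Tao \cite{CT}. The RIC $\delta_s$ is the least number such that
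\[
(1-\delta_s)\|v\|_2^2\le\|Av\|_2^2\le(1+\delta_s)\|v\|_2^2
\]
for all $s$-sparse $v$. We write $\delta_{tK}$ for $\delta_{\lceil tK\rceil}$ and put $\kappa(\delta)=(1+\delta)/(1-\delta)$. Columns are not assumed to have unit norm.

Sharp bounds are known for several particular algorithms. Mo \cite{Mo} found the bound $\delta_{K+1}<1/\sqrt{K+1}$ for orthogonal matching pursuit. Generalized orthogonal matching pursuit (gOMP) \cite{WKS} selects the $N$ largest correlations at each iteration. Chen and Ge \cite{CG} proved that its first iteration finds a support index if
\begin{equation}\label{cg}
\delta_{K+N}<\frac1{\sqrt{K/N+1}}=\sqrt{\frac{t-1}{t}},\qquad t=1+\frac NK,
\end{equation}
and they gave a matrix on which equality produces a tie. They, and Wen et al.\ \cite{Wen}, obtained recovery from the same bound on $\delta_{NK+1}$. Other guarantees for gOMP and for a tree-search version of it appear in \cite{WKLS,MMP}.

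The number in \eqref{cg} also governs basis pursuit (BP). Cai and Zhang \cite{CZ} showed that $\delta_{tK}<\sqrt{(t-1)/t}$ is sharp for BP when $t\ge4/3$. The corresponding condition number is
\[
\kappa_\BP(t)=(\sqrt t+\sqrt{t-1})^2=4t-2-O(1/t).
\]
For $t<4/3$ the sharp bound is $t/(4-t)$ \cite{ZL}. Recent work finds the same thresholds for LASSO estimators \cite{MZ,Zh}. We know of no published polynomial-time guarantee beyond them.

Hardness results have addressed other questions. Weed \cite{Weed} proved that approximate certification of the RIC is NP-hard. Lin, Mirrokni and Woodruff \cite{LMW} showed, under a Small-Set Expansion hypothesis, that sparse least squares needs a support overhead nearly linear in the condition number.

It is natural to ask whether \eqref{cg} is a limit of these algorithms or of efficient recovery itself. For constants $t>1$ and $\delta<1$, let $\Rec(t,\delta)$ be the following problem. The input is an integer $K$ and rational $A,y$, with the promise that $\delta_{tK}\le\delta$ and that $y=Ax$ for a $K$-sparse $x$. The required output is $x$. We prove four statements.
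\begin{enumerate}
\item For $4/3<t\le3/2$, $\Rec(t,\delta)$ is solvable in polynomial time if $\delta<t/(4-t)$, and is not solvable at all if $\delta>t/(4-t)$. At $t=3/2$ the threshold is $3/5$, against $1/\sqrt3$ in \eqref{cg}.
\item $\Rec(2,0.72)$ is solvable in polynomial time, against $1/\sqrt2$ in \eqref{cg}.
\item For large $t$, $\Rec(t,\delta)$ is solvable in polynomial time if $\kappa(\delta)\le4t-1-C\log t/t$, where $C$ is an absolute constant.
\item Under the randomized Exponential Time Hypothesis (ETH), $\Rec(t,\delta)$ has no polynomial-time algorithm if $t\ge4/3$ and $\kappa(\delta)>\kappa_\BP(t)+1$.
\end{enumerate}
The first statement gives the exact threshold without any complexity assumption. The last two place the threshold at $\kappa_\BP(t)+1-o(1)$ as $t\to\infty$. We do not determine the exact threshold for any fixed $t>3/2$. The degree of the running time depends on $t$ and $\delta$, and the algorithm is not meant to be practical.

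The algorithm keeps an estimate $\mu$ of $x$ and an estimate $\pi$ of the indicator of its support. It computes directions, called \emph{probes}, and branches on a small step along each one. One round is given in Table 1. Its constants and its probes are specified in the proof of Lemma \ref{main}.

\begin{center}TABLE 1\\ One round of the algorithm\end{center}
\hrule\smallskip
\noindent\textbf{Input} \ $A$, $y$, $K$. \qquad \textbf{Initialize} \ the single state $(\pi,\mu)=(0,0)$.
\smallskip\hrule\smallskip
\noindent\textbf{For} $\lceil2/\gamma^2\rceil+1$ generations, process every state as follows.
\begin{description}
\item[\rm(Estimation)] Let $\Gamma=\{i:\pi_i>1-\tau\text{ or }|\mu_i|>1/\tau\}$, $L=\{i\notin\Gamma:\pi_i\ge\tau\}$ and $H=(\Gamma\cup L)^c$. Output the candidate $z=\mu_{\Gamma\cup L}$ and put $r=y-Az$.
\item[\rm(Identification)] For $N=K,2K,\dots,\lceil2/\varepsilon^2\rceil K$, fit $r$ by a vector $G$ with small entries, as in \eqref{fit}. Select the $N$ largest entries in magnitude of $A'(r-AG)$ on $H$.
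\item[\rm(Covariance)] Solve the semidefinite programs \eqref{sdp}.
\item[\rm(Branching)] For each nonzero probe $f$, create four states by adding $\pm\gamma\sqrt K f/\|f\|_2$ to $\pi$ or to $\mu$. Clip the entries of $\pi$ to $[0,1]$.
\end{description}
\hrule\medskip

The identification step is that of gOMP. The branching follows the energy-decrement proofs of weak regularity and multicalibration \cite{FK,TTV,HKRR}. The covariance step is related to global correlation rounding \cite{BRS,RT}. In the analysis we compare two sparse test vectors, as in \cite{CG,CZ}. The additional idea is to correlate the support of one of them with a Gaussian vector that imitates the part of the signal still unknown.

Section \ref{s2} contains the notation and the lemmas on which the algorithm rests. Section \ref{s3} states and proves the main results.

\section{Notations and preliminaries}\label{s2}
Throughout, $\|\cdot\|$ is the Euclidean norm, $A'$ is the transpose and $A_i$ is the $i$-th column. The vector $v_E\in\R^n$ agrees with $v$ on $E$ and vanishes elsewhere. Products and powers of vectors are entrywise. We write $T=\supp x$ and $I=\one_T$. In the algorithmic part we rescale $A$ so that
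\begin{equation}\label{rip}
\|v\|^2\le\|Av\|^2\le\kappa\|v\|^2\qquad\text{for all $s$-sparse }v.
\end{equation}
Splitting the support gives $\|Av\|^2\le\kappa\lceil|\supp v|/s\rceil\|v\|^2$ for every $v$.

\begin{lem}\label{unique}
Let $1<t<2$ and $s=\lceil tK\rceil$, and suppose that \eqref{rip} holds with $\kappa<2/(2-t)$. Then $\|Av\|^2\ge(1-\kappa(1-t/2))\|v\|^2$ for all $2K$-sparse $v$.
\end{lem}
\begin{proof}
We may assume that $k=|\supp v|>s$. Let $\epsilon$ be a uniformly random permutation of a fixed vector on $\supp v$. Distinct entries have covariance $-\Var(\epsilon_i)/(k-1)$, so
\[
\E\|A(\epsilon v)\|^2=(\E\epsilon_i)^2\|Av\|^2+\Var(\epsilon_i)\,D,
\]
where $D$ does not depend on the fixed vector. The vector $(1,-1,0,\dots,0)$ gives $D\le\kappa\|v\|^2$. A vector with $s$ ones and $k-s$ zeros gives $\|v\|^2\le p\|Av\|^2+(1-p)D$, where $p=s/k\ge t/2$.
\end{proof}

Call $(t,\kappa)$ \emph{approximable} if the following holds for all $t'>t$ and $\eta>0$. There is a polynomial-time algorithm which, given $K$, a matrix satisfying \eqref{rip} with $s\ge t'K$, and $y=Ax$ with $x$ $K$-sparse, outputs a list containing some $z$ with $\|x-z\|\le\eta\|x\|$.

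\begin{lem}\label{boost}
Let $(t,\kappa)$ be approximable, $t'>t$ and $\kappa(\delta)\le\kappa$. If $t'\ge2$ or $\kappa(\delta)<2/(2-t')$, then $\Rec(t',\delta)$ is solvable in polynomial time.
\end{lem}
\begin{proof}
By \eqref{rip} or Lemma \ref{unique}, $c\|v\|\le\|Av\|\le C\|v\|$ for all $2K$-sparse $v$, with positive constants $c,C$. Fix $\theta>0$ with $t(1+\theta)<t'$.

Suppose that $u$ is $K$-sparse with residual $R=\|y-Au\|>0$. Let $u^+$ keep the entries of $u$ that exceed $R/(c\sqrt{\theta K})$ in magnitude. At most $\theta K$ of them lie outside $T$. Hence $h=x-u^+$ is $\lfloor(1+\theta)K\rfloor$-sparse, $\|h\|\le(1+\theta^{-1/2})R/c$, and $Ah$ is known. Compute a list containing some $z$ with $\|h-z\|\le\eta\|h\|$. The best $K$-term approximation of $u^++z$ is within $2\eta\|h\|$ of $x$. For a small constant $\eta$ its residual is at most $R/2$.

Start from $u=0$ and always keep the candidate of least residual. By Cramer's rule the nonzero entries of $x$ are at least $2^{-\mathrm{poly}}$ in magnitude. After polynomially many rounds we therefore have $\supp u\supseteq T$, and a linear system gives $x$.
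\end{proof}

We next describe how one coordinate of the test vectors is sampled. A \emph{rule} at a density $\pi\in(0,1)$ consists of numbers $a\in[0,1]$ and $\lambda\ge0$, budgets $b,b'>0$, and a function $\varphi\ge0$. Let $g$ be a standard Gaussian variable and put
\[
Y=1-\lambda g,\qquad p=\min\Big\{1,\frac{b\pi}{1-\pi}\Big\},\qquad \Psi=\E\frac{Y^2}{\varphi(g)},\qquad w=a\lambda\sqrt{\frac\pi{1-\pi}}.
\]
We require $\E\varphi(g)\le1$ and $p\varphi\le1$.

Let $J$ be a Bernoulli$(\pi)$ variable independent of $g$. If $J=1$, set $P=1-a\pi Y$. If $J=0$, set $P=-a\pi Y/(p\varphi(g))$ with probability $p\varphi(g)$, and $P=0$ otherwise. Then
\[
\E[P\mid J,g]=J-a\pi Y,\qquad \E\Var(P\mid J,g)=v:=a^2\pi^2(1-\pi)(\Psi/p-1-\lambda^2).
\]
Let $U=\max\{(1-a)^2/b',\ (1-a)^2\pi+v/\pi\}$. If $b\pi\le1-\pi$, this reads
\begin{equation}\label{U}
U=\max\Big\{\frac{(1-a)^2}{b'},\ \frac{\Psi a^2(1-\pi)^2}{b}+\pi\big[(1-a)^2-(1+\lambda^2)a^2(1-\pi)\big]\Big\}.
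\end{equation}
There is an independent variable $Q$ with
\[
\E Q=(1-a)\pi,\qquad \E Q^2=\pi U,\qquad \Pr(Q\ne0)\le b'\pi.
\]
Indeed, on an event of probability $\min\{1,b'\pi\}$ let $Q$ be a constant plus a multiple of a random sign. Since $\Var Q\ge v$, we can add a multiple of another random sign to $P$ on $\{J=1\}$ so that $\E\Var(P\mid J,g)=\Var Q$. From now on $P$ includes this term. Then
\begin{equation}\label{PQ}
\E P^2-\kappa\E Q^2=\pi\big[(1-\pi)(1+w^2)-(\kappa-1)U\big].
\end{equation}

A \emph{scheme} consists of numbers $w_0\ge0$ and $b_0,b_0'>0$ and an efficiently computable rule for each $\pi$. We require that $b,b',w,U$ be bounded, and that $Q$ and $\E P^4$ be bounded on compact subsets of $(0,1)$. All the schemes below have these properties. The \emph{surplus} of a scheme is
\begin{equation}\label{sigma}
\sigma(\pi)=(1-\pi)(1+w^2)-(\kappa-1)U-\kappa(w-w_0)^2 .
\end{equation}

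For a state $(\pi,\mu)$ in Table 1, put $\chi_i=\mu_i/\pi_i$ on $L$ and $\chi_i=0$ elsewhere. The error of its candidate splits as
\[
\xi=x-z=\chi(I-\pi)+\omega .
\]
The remainder $\omega$ equals $x-\chi I$ on $L$, $x-\mu$ on $\Gamma$ and $x$ on $H$. In particular it is supported on $T\cup\Gamma$. Put
\[
\mathcal E=\sum_{i\in L}\pi_i(1-\pi_i)\chi_i^2+\|\omega\|^2.
\]

\begin{lem}\label{main}
Fix $\kappa$, $t>1$, $\eta>0$, $t'>t(1+\eta)$ and finitely many schemes. The probes and constants in Table 1 can be chosen so that it runs in polynomial time and the following holds for all large $K$. If \eqref{rip} holds with $s\ge t'K$, and $x$ is $K$-sparse with $\|x\|^2\le K$, then some processed state has these two properties.

{\rm(i)} $\|\xi\|^2\le\mathcal E+\eta K$ and $\sum_L\pi_i+|T\cap H|\le(1+\eta)K$.

{\rm(ii)} Say that a scheme \emph{fits} if
\begin{gather*}
\sum_L\pi_ib(\pi_i)+|T\cap H|\,b_0\le(t-1)(1+\eta)K,\\
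\sum_L\pi_ib'(\pi_i)+|T\cap H|\,b_0'\le t(1+\eta)K.
\end{gather*}
Every given scheme that fits satisfies
\begin{equation}\label{key}
\mathcal S:=\sum_L\pi_i\chi_i^2\sigma(\pi_i)+(1-\kappa w_0^2)\|\omega\|^2-\frac{(\kappa-1)\|x_H\|^2}{(\sqrt{b_0}+\sqrt{b_0'})^2}\le\eta K .
\end{equation}
\end{lem}
\begin{proof}
We choose $\varepsilon,\tau,1/\Lambda,\gamma$ in this order, each sufficiently small in terms of the earlier ones, and then take $K$ large. We write $o(K)$ for a quantity whose ratio to $K$ can be made arbitrarily small in this way. We write $\approx$ for equality up to $o(K)$. A constant $C_\tau$ may depend on $\varepsilon$ and $\tau$, and $C_\varepsilon$ on $\varepsilon$.

The probes are the vectors named below, for all given schemes and all $N$ in Table 1. They depend only on $A,y,\pi,\mu$, and there are polynomially many. The search has constant depth, so it takes polynomial time.

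\emph{Step 1: a calibrated state.} The quantity $\|I-\pi\|^2+\|x-\mu\|^2$ starts at no more than $2K$. If some probe violates
\begin{equation}\label{cal}
|\langle f,I-\pi\rangle|\le\gamma\sqrt K\|f\|,\qquad |\langle f,x-\mu\rangle|\le\gamma\sqrt K\|f\|,
\end{equation}
then one of its four children lowers this quantity by at least $\gamma^2K$. So some processed state satisfies \eqref{cal} for all its probes and has $\|\pi\|,\|\mu\|\le3\sqrt K$. Fix it. Then $|L|\le9K/\tau^2$, $|\Gamma|\le10K$ and $|\chi_i|\le\tau^{-2}$.

Suppose that $f_i(0),f_i(1)$, $i\in L$, are computable and bounded by $C_\tau$. The probe $f(1)-f(0)$ gives
\begin{equation}\label{local}
\sum_Lf_i(I_i)\approx\sum_L\big[\pi_if_i(1)+(1-\pi_i)f_i(0)\big].
\end{equation}
On $L$ we have $\omega=(x-\mu)-\chi(I-\pi)$. So for such a vector $f$, the probes $f$ and $f\chi$ give
\begin{equation}\label{orth}
\sum_Lf_i\omega_i\approx0.
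\end{equation}
We use \eqref{local} and \eqref{orth} a bounded number of times and include the corresponding probes. They give (i) at once. With the probe $\chi$ we also get
\[
\|\chi I\|^2\approx\sum_L\pi_i\chi_i^2=\langle\chi,\mu\rangle\approx\langle\chi I,x\rangle,
\]
so $\sum_L\pi_i\chi_i^2\le K+o(K)$.

At most $9\tau^2K$ indices have $|\mu_i|>1/\tau$. Together with the indicator of $\{\pi_i>1-\tau\}$ as a probe, this gives $|\Gamma\setminus T|=o(K)$. The probes $\mu_H$ and $\mu_H^2$ give
\[
\|\mu_H\|^2\approx\langle\mu_H,x\rangle\le\sqrt K\,\langle\mu_H^2,I\rangle^{1/2}\approx\sqrt K\,\langle\mu_H^2,\pi\rangle^{1/2}\le3\sqrt\tau K.
\]
The errors here tend to zero with $\gamma$, so $\|\mu_H\|^2\le4\sqrt\tau K$.

\emph{Step 2: the residual is the image of a vector with small entries.} Take the largest $N$ in Table 1 for which $S=\varepsilon^2N\le\|x_H\|_1+\varepsilon K$. Then $S\ge\|x_H\|_1+\varepsilon K/2$. Let $G$ solve
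\begin{equation}\label{fit}
\min\{\|r-AG\|:\ \supp G\subseteq H,\ \|G\|_\infty\le\varepsilon^2,\ \|G\|_1\le\varepsilon^2N\}.
\end{equation}
Put $e=r-AG$ and $c=A'e$. Let $W$ index the $N$ largest $|c_i|$ on $H$, or let $W=H$ if $|H|\le N$. Let $\beta=\|c_{H\setminus W}\|_\infty$. Comparing $G$ with $\varepsilon^2\operatorname{sign}(c_W)$ in the optimality condition gives
\[
\langle c,G\rangle\ge\beta S\ge\langle c,x_{H\setminus W}\rangle.
\]
Since $r=A\xi$, the probe $c_{\Gamma\cup L\cup W}$ yields
\[
\|e\|^2=\langle c,\xi-G\rangle\le\langle c_{\Gamma\cup L\cup W},x-\mu\rangle+\langle c_W,\mu_H\rangle\le(C_\tau\gamma+C_\varepsilon\tau^{1/4})\sqrt K\|e\|.
\]
Thus $\|A(\xi-G)\|^2=o(K)$.

\emph{Step 3: a Gaussian imitation of the unknown part.} Fix a scheme that fits. On $L$ let
\[
u_i=\frac{I_i-\pi_i}{\sqrt{\pi_i(1-\pi_i)}},\qquad D_{ii}=\chi_i\,a(\pi_i)\lambda(\pi_i)\pi_i ,
\]
where $D$ is diagonal and vanishes off $L$. Then $\zeta:=Du=w\chi(I-\pi)$, where $w_i=w(\pi_i)$. Let $\Sigma$ minimize, over positive semidefinite matrices indexed by $L$,
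\begin{equation}\label{sdp}
\langle DA'AD,\Sigma\rangle+\Lambda\|\diag\Sigma-\one\|^2+\frac\Lambda K\|\Sigma\|_F^2 .
\end{equation}
Comparison with $0$ gives $\|\diag\Sigma-\one\|^2\le|L|$, and hence $\operatorname{tr}\Sigma\le2|L|$. The derivative of \eqref{sdp} towards $uu'$ is nonnegative, that is,
\begin{multline}\label{opt}
\langle DA'AD,\Sigma\rangle+2\Lambda\|\diag\Sigma-\one\|^2+\frac{2\Lambda}K\|\Sigma\|_F^2\\
\le\|A\zeta\|^2+2\Lambda\langle\diag\Sigma-\one,u^2-\one\rangle+\frac{2\Lambda}Ku'\Sigma u .
\end{multline}
Take as probes $(\diag\Sigma-\one)(1-2\pi)/(\pi(1-\pi))$ and all columns of $\Sigma^{1/2}$, the latter divided entrywise by $\sqrt{\pi(1-\pi)}$. Since $u^2-\one=(1-2\pi)(I-\pi)/(\pi(1-\pi))$, the last two terms of \eqref{opt} are at most $C_\tau\Lambda\gamma K$. Also $\|A\zeta\|^2\le C_\tau K$.

Let $\tilde g\sim N(0,\Sigma)$. Put $g_i=\tilde g_i/\sqrt{\Sigma_{ii}}$ if $\Sigma_{ii}\ge1/2$, and let $g_i$ be an independent standard Gaussian otherwise. By \eqref{opt},
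\[
\E\|g-\tilde g\|^2\le6\|\diag\Sigma-\one\|^2\le C_\tau K/\Lambda.
\]
Consequently
\begin{equation}\label{gauss}
\E\|ADg\|^2\le\|A\zeta\|^2+o(K),\qquad \sum_{i\ne j}|\E g_ig_j|\le2|L|\,\|\Sigma\|_F\le C_\tau K^2/\sqrt\Lambda .
\end{equation}

To bound $\|A\zeta\|$, let $\nu=(w-w_0)\mu_L$. The vector
\[
\zeta+\nu-w_0\xi=(w-w_0)\chi I-w_0\omega
\]
is supported on $T\cup\Gamma$, so it is $s$-sparse. Its image is $A\zeta+(A\nu-w_0r)$, and the second term is known to the algorithm. The probe $w\chi\,A'(A\nu-w_0r)$ gives $\langle A\zeta,A\nu-w_0r\rangle\approx0$. By \eqref{rip}, \eqref{local} and \eqref{orth},
\begin{equation}\label{third}
\|A\zeta\|^2\le\kappa\sum_L\pi_i\chi_i^2(w_i-w_0)^2+\kappa w_0^2\|\omega\|^2+o(K).
\end{equation}

\emph{Step 4: two test vectors.} Put $k=|T\cap H|+\varepsilon K$ and $a_0=\sqrt{b_0}/(\sqrt{b_0}+\sqrt{b_0'})$. For $m\in\{b_0k,b_0'k\}$, let $G^{(m)}$ have independent entries. Its $i$-th entry is $\operatorname{sign}(G_i)S/m$ with probability $m|G_i|/S=O(\varepsilon)$, and is zero otherwise. Its mean is $G$, and its expected support size is at most $m$.

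Given $g$, sample $P_i,Q_i$ independently for $i\in L$ by the rule at $\pi_i$, with $J=I_i$ and Gaussian variable $g_i$. Define
\[
V^-=\omega+\chi P-a_0G^{(b_0k)},\qquad V^+=\chi Q+(1-a_0)G^{(b_0'k)} .
\]
The two sampled copies of $G$ in these expressions have the same second moment in every coordinate. By Cauchy--Schwarz, the sum $M$ of these moments satisfies
\[
M\le\frac{S^2}{k(\sqrt{b_0}+\sqrt{b_0'})^2}\le\frac{\|x_H\|^2+\varepsilon K}{(\sqrt{b_0}+\sqrt{b_0'})^2}.
\]
We have $\|G\|^2=o(K)$ and $|\langle\omega,G\rangle|\le\varepsilon^2K$. So \eqref{local} and \eqref{orth} give
\begin{equation}\label{norms}
\E\|V^-\|^2\approx\|\omega\|^2+\sum_L\chi_i^2\,\E P^2+M,\qquad \E\|V^+\|^2=\sum_L\chi_i^2\,\E Q^2+M=O(K),
\end{equation}
where the moments of $P,Q$ are those of the rule at $\pi_i$.

The scheme fits, so by \eqref{local} both expected support sizes are at most $t(1+\eta)K+o(K)$. Two $[0,1]$-valued functions of $g_i$ and $g_j$ have covariance at most $|\E g_ig_j|$, by Hermite expansion. Hence \eqref{gauss} and Chebyshev's inequality show that a support exceeds $s$ with probability at most $C_\tau(K^{-1}+\Lambda^{-1/2})$. The variables $\|V^-\|^2$ and $(1+|\supp V^+|/s)\|V^+\|^2$ have second moments at most $C_\tau K^2$. The exceptional event therefore contributes $o(K)$, and \eqref{rip} gives
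\begin{equation}\label{use}
\E\|AV^-\|^2\ge\E\|V^-\|^2-o(K),\qquad \E\|AV^+\|^2\le\kappa\E\|V^+\|^2+o(K).
\end{equation}

By construction, $\E[V^-\mid g]=\E V^++(\xi-G)+Dg$. Conditional independence gives
\begin{align*}
\E\|AV^-\|^2&=\|A\,\E V^++e\|^2+\E\|ADg\|^2+\sum_i\|A_i\|^2\,\E\Var(V_i^-\mid g),\\
\E\|AV^+\|^2&=\|A\,\E V^+\|^2+\sum_i\|A_i\|^2\Var(V_i^+).
\end{align*}
The two sums differ by $o(K)$. On $H$ this follows from $\|G\|^2=o(K)$. On $L$ it follows from $\E\Var(P\mid J,g)=\Var Q$ and \eqref{local}, with weights $\|A_i\|^2\chi_i^2$. Moreover $\|e\|^2=o(K)$, and $\|A\,\E V^+\|^2=O(K)$ by \eqref{norms} and \eqref{use}. Hence
\[
\E\|V^-\|^2\le\kappa\E\|V^+\|^2+\|A\zeta\|^2+o(K).
\]
Substituting \eqref{PQ}, \eqref{third} and \eqref{norms} proves \eqref{key}.
\end{proof}

\noindent\textbf{Remark 1.} The optimality conditions for \eqref{fit} and \eqref{sdp} are needed only up to an additive error $o(K)$. The probes are needed only to inverse-polynomial accuracy. The ellipsoid method and rounding therefore give polynomial bit complexity, here and in Lemma \ref{boost}.

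\medskip\noindent\textbf{Remark 2.} Suppose that a finite set of schemes and a constant $c>0$ have the following property, for all small $\eta$: in every state satisfying (i), some scheme fits and has $\mathcal S\ge c\,\mathcal E$. Then $(t,\kappa)$ is approximable. Indeed, scale $y\ne0$ so that $K/4\le\|y\|^2\le K$, which gives $K/(4\kappa)\le\|x\|^2\le K$. Lemma \ref{main} then gives $\|x-z\|^2\le(1+1/c)\eta K$. For bounded $K$ we enumerate all supports.

\section{Main results}\label{s3}
\subsection{Orders up to $2K$}

\begin{thm}\label{t1}
Let $4/3<t\le3/2$. If $\delta<t/(4-t)$, then $\Rec(t,\delta)$ is solvable in deterministic polynomial time. If $\delta>t/(4-t)$, no algorithm solves it.
\end{thm}

\begin{thm}\label{t2}
$\Rec(2,0.72)$ is solvable in deterministic polynomial time.
\end{thm}

\noindent\textbf{Remark 3.} In the notation of \eqref{cg}, Theorem \ref{t1} replaces $\sqrt{N/(K+N)}$ by $(K+N)/(3K-N)$ for a fixed ratio $N/K\in(1/3,1/2]$. Together with \cite{CZ,ZL}, it determines the polynomial-time threshold for every $1<t\le3/2$.

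\begin{proof}[Proof of Theorems \ref{t1} and \ref{t2}]
The negative statement is the standard example from \cite{CZ}. Let $v$ be a unit vector with $2K$ equal nonzero entries. A multiple of the projection onto $v^\perp$ has $\delta_{tK}\le t/(4-t)+o(1)$. It maps two different $K$-sparse vectors to the same point.

Note that $\delta<t/(4-t)$ means $\kappa(\delta)<2/(2-t)$, and that $\kappa(0.72)=43/7$. By Lemma \ref{boost}, it suffices to show that the following pairs are approximable:
\begin{description}
\item[\rm Case I:] $4/3\le t\le3/2$ and $\kappa=2/(2-t)$;
\item[\rm Case II:] $\kappa=43/7$ and some $t<2$ close to $2$.
\end{description}
In each case we use one scheme, with $b=b_0=t-1$ and $b'=b_0'=t$. It fits by Lemma \ref{main}(i). We take $w_0=0.21$ in Case I and $w_0=0.13$ in Case II. We use four choices of $\lambda$ and $\varphi$:
\[
\begin{array}{c|c|c|c}
\lambda&\varphi&\sup\varphi\le&\Psi\le\\ \hline
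0.6&\min(|Y|,2)/\E\min(|Y|,2)&2&1.051\\
0.5&\min(|Y|,2)/\E\min(|Y|,2)&2&1.018\\
0.4&1-0.3\operatorname{sign}g&1.3&1.065\\
0.2&1&1&1.04
\end{array}
\]
In the first two lines $\Psi=\E\min(|Y|,2)\cdot\E\max(|Y|,Y^2/2)$. These products are $1.0119\cdot1.0383$ and $1.0042\cdot1.0135$, to four decimals in each factor. In the third line $\Psi=(1.16-0.24\sqrt{2/\pi})/0.91$, where $\pi$ denotes the circle constant for this formula only.

The parameters $a,\lambda$ are constant on each of the following intervals, and $p\varphi\le1$ on all of them.
\[
\begin{array}{c|c|c|c}
\multicolumn{4}{c}{\text{Case I}}\\
\pi&a&\lambda&\sigma\ge\\ \hline
0\text{--}0.1&0.36&0.6&0.004\\
0.1\text{--}0.2&0.385&0.6&0.018\\
0.2\text{--}0.27&0.4&0.6&0.009\\
0.27\text{--}0.34&0.42&0.6&0.005\\
0.34\text{--}0.4&0.45&0.6&0.004\\
0.4\text{--}0.5&0.52&0.6&0.005\\
0.5\text{--}0.6&0.58&0.4&0.006\\
0.6\text{--}2/3&0.7&0.2&0.053
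\end{array}
\qquad
\begin{array}{c|c|c|c}
\multicolumn{4}{c}{\text{Case II, evaluated at }t=2}\\
\pi&a&\lambda&\sigma\ge\\ \hline
0\text{--}0.08&0.412&0.5&0.004\\
0.08\text{--}0.19&0.44&0.5&0.002\\
0.19\text{--}0.28&0.47&0.5&0.004\\
0.28\text{--}1/3&0.52&0.5&0.017\\
1/3\text{--}0.4&0.6&0.4&0.002\\
0.4\text{--}0.5&0.7&0.2&0.106
\end{array}
\]
We explain how the last columns are checked. In Case I we have $2\le\kappa-1\le3$, $(\kappa-1)/t\le2$ and $(\kappa-1)/(t-1)\le6$. So \eqref{U} and \eqref{sigma} give, for every such $t$,
\begin{multline}\label{check}
\sigma\ge1-\pi+a^2\lambda^2\pi-4(w-w_0)^2\\
-\max_{j=2,3}\max\Big\{2(1-a)^2,\ 6\Psi a^2(1-\pi)^2+j\pi\big[(1-a)^2-(1+\lambda^2)a^2(1-\pi)\big]\Big\}.
\end{multline}
In Case II we use \eqref{U} and \eqref{sigma} directly. The terms in the maxima are convex in $\pi$. Also
\[
\frac{d^2}{d\pi^2}(w-w_0)^2=\frac{w\,[\,4\pi w+w_0(1-4\pi)\,]}{2\pi^2(1-\pi)^2}.
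\]
This is nonnegative on every row, since $w\ge w_0/2$ for $\pi\ge1/4$ and $w\ge3w_0/4$ for $\pi>1/2$. Our lower bound for $\sigma$ is therefore concave on each row. The last column is the smaller of its two endpoint values, rounded down. For example, in the fifth row of Case I the endpoint values of \eqref{check} are $0.6837-0.6794$ and $0.6287-0.6244$. In Case II, the finitely many endpoint inequalities remain strict when $t$ is slightly below $2$.

Beyond the last row we take $a=1$, $\varphi=1$, and $\lambda$ such that $w=w_0$. Then
\[
U=(1/p-1)\big[\pi(1-\pi)+w_0^2(1-\pi)^2\big].
\]
In Case I, $p\ge2(t-1)$ gives $(\kappa-1)(1/p-1)\le3(3-2t)\le1$. The same upper bound $1$ holds in Case II, where $p\ge t-1$. Hence $\sigma\ge(1-\pi)^2$. For $\pi\ge3/4$ we have $p=1$, and so $\sigma\ge1-\pi$.

Thus $\sigma(\pi)\ge c(1-\pi)$ on $(0,1)$ for some $c>0$. Finally,
\[
\max\Big\{\frac{(1-a)^2}t,\frac{a^2}{t-1}\Big\}\ge\frac1{\kappa_\BP(t)},
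\]
so the first row at $\pi=0$ gives $1-\kappa w_0^2-(\kappa-1)/\kappa_\BP(t)>0$. Since $\|x_H\|\le\|\omega\|$, we obtain $\mathcal S\ge c'\mathcal E$ with $c'>0$. Remark 2 completes the proof.
\end{proof}

\subsection{Large orders}

\begin{thm}\label{t3}
There are absolute constants $C,t_0$ such that, for $t\ge t_0$ and
\[
\kappa(\delta)\le4t-1-\frac{C\log t}{t},
\]
the problem $\Rec(t,\delta)$ is solvable in deterministic polynomial time.
\end{thm}
\begin{proof}
We show that $(t,\kappa)$ is approximable for $\kappa=4t-1-C\log t/t$. The theorem then follows from Lemma \ref{boost}, after increasing $C$. Implied constants in this proof are absolute.

Put $\pi_0=64\ln t/t^2$. Call $i\in L$ \emph{dense} if $\pi_i\ge\pi_0$, and \emph{sparse} otherwise. Write $\mathcal E=\mathcal E_1+\mathcal E_2$, where
\[
\mathcal E_2=\|x_H\|^2+\sum_{i\text{ sparse}}\pi_i(1-\pi_i)\chi_i^2.
\]
We use two elementary rules.

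\emph{Sparse rule.} Suppose that $b,b'$ are of order $t$ and $0\le b'-b=O(1)$. Take $\lambda=0$, $\varphi=1$ and $a=\sqrt b/(\sqrt b+\sqrt{b'})$. Then $1-2a=O(1/t)$, so for $\pi<\pi_0$ formula \eqref{U} gives
\begin{equation}\label{sparse}
\sigma\ge1-\frac{\kappa-1}{(\sqrt b+\sqrt{b'})^2}-\kappa w_0^2-O(\pi_0).
\end{equation}

\emph{Dense rule.} If $p=1$, take $a=1$ and $\varphi=1$, so that $U=0$. If $p<1$, take $a=1-\frac12\sqrt{1-\pi}$. Then $a\sqrt{1-\pi}\le\frac12$ and $(1-a)^2\le a^2(1-\pi)$. By \eqref{U},
\begin{equation}\label{dense}
U\le(1-\pi)\max\Big\{\frac1{4b'},\ \frac{\Psi}{4b}-w^2(1-\pi)\Big\}.
\end{equation}

\emph{Case 1: $\mathcal E_2\le\mathcal E/12$.} Take $b=b_0=t-1$, $b'=b_0'=t$ and $w_0=1/t$. This scheme fits. For $\pi\ge\pi_0$ choose $\lambda$ so that $w=w_0$. We claim that $U\le(1-\pi)/(4t)$ can be arranged for all such $\pi$.

If $p=1$, the dense rule gives $U=0$. If $p\le2/3$, use the dense rule with $\varphi=\min(|Y|,3/2)/\E|Y|$. Here $\lambda^2\le1/(16\ln t)$, so
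\[
\Psi=\E|Y|\cdot\E\max(|Y|,2Y^2/3)\le1+O(e^{-1/(8\lambda^2)})\le1+1/t .
\]
The claim follows from \eqref{dense}, because $\pi\le1/t$. If $2/3<p<1$, take instead $a=2/3$ and $\varphi=1$. Then $\lambda^2=O(1/t)$, and \eqref{U} gives
\[
tU=\frac49-\frac p3+O(1/t)\le\frac29+O(1/t).
\]
This proves the claim. As $\kappa-1\le4t-2$, we get $\sigma\ge(1-\pi)/(2t)$ for $\pi\ge\pi_0$.

For $\pi<\pi_0$ use the sparse rule. Since $\kappa-1\le\kappa_\BP(t)$ and $\kappa w_0^2\le4/t$, it follows that
\[
\mathcal S\ge\frac{\mathcal E_1}{2t}-\frac{5\mathcal E_2}t\ge\frac{\mathcal E}{24t}.
\]

\emph{Case 2: $\mathcal E_2>\mathcal E/12$.} Now take $w_0=0$, with $\lambda=0$ and $\varphi=1$ throughout. We move part of the budget between the two classes. Round each of
\[
\frac{\mathcal E_1}{\mathcal E},\qquad \frac{\mathcal E_2}{\mathcal E},\qquad \frac1K\sum_{i\text{ dense}}\pi_i,\qquad \frac1K\Big(|T\cap H|+\sum_{i\text{ sparse}}\pi_i\Big)
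\]
up to a positive multiple of $t^{-3}$. Call the results $e_1,e_2,k_1,k_2$. They range over a finite set, so only finitely many schemes arise.

Put $\alpha=\sqrt{e_1k_1}\le0.96$ and $\beta=1+3t^{-3}-\alpha$. For $\eta\le t^{-3}$, Cauchy--Schwarz gives $e_2k_2\le\beta^2$. Let $n_1=\alpha(t-\frac12)$ and $n_2=t-1-n_1$. For $\pi\ge\pi_0$ use the dense rule with $b=b'=n_1/k_1$. For $\pi<\pi_0$ use the sparse rule with
\[
b=b_0=\frac{n_2e_2}{\beta^2},\qquad b'=b_0'=\frac{(n_2+1)e_2}{\beta^2}.
\]
The total budgets are at most $(n_1+n_2)K=(t-1)K$ and $tK$, so the scheme fits. By \eqref{sparse} and \eqref{dense},
\[
\frac{\mathcal S}{\mathcal E}\ge1-O(\pi_0)-(\kappa-1)\Big[\frac{\alpha^2}{4n_1}+\frac{\beta^2}{(\sqrt{n_2}+\sqrt{n_2+1})^2}\Big].
\]
The last denominator is $(1-\alpha)(4t-2)-O(1/t)$. The bracket is therefore $(1+O(t^{-2}))/(4t-2)$. For large $C$ the right side is at least $t^{-2}$.

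In both cases Remark 2 applies.
\end{proof}

\subsection{The computational limit}
The randomized ETH asserts that, for some $c>0$, no randomized algorithm solves 3-SAT on $n$ variables in time $2^{cn}$. By \cite{CIKP}, it implies the same statement for formulas with at most one satisfying assignment.

\begin{thm}\label{t4}
Assume the randomized ETH. If $t\ge4/3$ and $\kappa(\delta)>\kappa_\BP(t)+1$, then $\Rec(t,\delta)$ has no randomized polynomial-time algorithm.
\end{thm}

\noindent\textbf{Remark 4.} Since $\kappa_\BP(t)+1<4t-1$, Theorem \ref{t3} is optimal up to its error term under this hypothesis. For $t=2$ the threshold lies between $0.72$ and $(7+4\sqrt2)/17=0.7445\ldots$. For $(1+\sqrt5)/2<t<2$ we have $\kappa_\BP(t)+1<2/(2-t)$. Hence, under the same hypothesis, uniqueness no longer implies tractability there, in contrast with Theorem \ref{t1}.

\medskip
As in the extremal matrix of \cite{CG}, all support columns and many other columns will have the same correlation with $y$. We hide the support as a Dirac comb \cite{DS}. Hidden sparse null vectors were used for average-case hardness in \cite{KKMR,BDT}. Our encoding draws on linear encodings of witnesses \cite{Lin}, low-rank moment arguments \cite{KS}, subsampling \cite{Man} and random polynomials \cite{Bukh}. The notation in the rest of this subsection is local.

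\begin{lem}\label{variety}
For every large integer $k$ there is $\Delta=2^{O(\log^2k)}$ with the following property. Let $\F$ be a fixed field with $q>\Delta$ elements, and let $h$ be large. Given a 3-CNF formula in $(h-k)k$ variables, one can sample in polynomial time a system of homogeneous polynomials of degree at most $\Delta$ on $\F^{2\ell}$, where $\ell=O(h\log k)$.

If the formula has exactly one satisfying assignment, then with probability at least $q^{-6h}$ the zero set $\Omega$ contains exactly one linear subspace $S$ of dimension at least $\ell$. In that case $\dim S=\ell$, and the assignment can be read off from $S$.
\end{lem}
\begin{proof}
We use the fact that a uniformly random linear map $\F^b\to\F^h$ has kernel of dimension at least $j$ with probability at most $q^{j(b-h)}$. Put $a=\lceil\log_2k\rceil+1$ and $d=2a$.

For $z=(z_0,z_1,\dots,z_{(h-k)k})$, let $M(z)$ be the $h\times k$ matrix whose top block is $z_0I_k$ and whose other entries are the remaining $z_i$. Let $z^*$ be the satisfying assignment, with $z_0^*=1$. Let $W^*$ be the column space of $M(z^*)$. For a subspace $W\subseteq\F^h$, let $W^k$ be the space of matrices with columns in $W$, and put $U(W)=M^{-1}(W^k)$.

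\emph{Step 1: a space of tensors.} Choose $h$ random forms $g_j$ of degree $a$ in $z$. With probability $q^{-h}$ they all vanish at $z^*$. Condition on this. Their restrictions to $\{z_0=0\}$ are still uniform. There are at most $q^{kh}$ subspaces $W$ of dimension at most $k$. So with probability $1-o(1)$, whenever such a $W$ has $U(W)\subseteq\{z_0=0\}$, the $g_j$ span a subspace of codimension at most $k$ in the forms of degree $a$ on $U(W)$.

Consider the ideal generated by the $g_j$, the forms $z_i^2-z_0z_i$ and the homogenized clause equations. Identify symmetric $d$-tensors with linear functionals on forms of degree $d$. Let $\mathcal V$ consist of those that vanish on the ideal, embedded in $(\F^{h\times k})^{\otimes d}$ by $M^{\otimes d}$. For a tuple $\mathbf W=(W_1,\dots,W_d)$ of $k$-dimensional subspaces, put $\mathcal T(\mathbf W)=\bigotimes_iW_i^k$. Its dimension is $b=k^{2d}$.

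We claim that $\mathcal V\cap\mathcal T(\mathbf W)=0$ unless all $W_i=W^*$, and that in this case the intersection is a line. Let $\theta\ne0$ lie in the intersection. By symmetry, $\theta\in U^{\otimes d}$ with $U=U(\bigcap_iW_i)$.

If $U$ contains a vector $z$ with $z_0=1$, then each $W_i$ is the column space of $M(z)$, and $U$ is the line through $z$. So $\theta$ is a multiple of $z^{\otimes d}$, and $z=z^*$.

Otherwise $z_0$ vanishes on $U$. Then $\theta$ vanishes on monomials that contain $z_0$ or a square. It is therefore nonzero on some product of $2a$ distinct variables. The bilinear form $(f,f')\mapsto\theta(ff')$ on forms of degree $a$ on $U$ has every $g_j$ in its radical, so its rank is at most $k$. On products of $a$ of those $2a$ variables, however, it is a nonzero multiple of a permutation matrix of size $\binom{2a}a>k$. This contradiction proves the claim.

\emph{Step 2: a dimension gap.} Put $J=dk+1$ and $e=J(b-1)$. Choose independent random linear maps $\Lambda_1,\dots,\Lambda_J$ from the tensor space to $\F^h$, each vanishing on $\mathcal V$. Put $R(\mathbf W)=\sum_j\Lambda_j\mathcal T(\mathbf W)$. With probability $1-o(1)$, the space $R^*=R(W^*,\dots,W^*)$ has dimension $e$. Moreover, by a union bound over at most $q^{dkh}$ tuples, every other tuple has
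\[
\dim R(\mathbf W)\ge Jb-dk=e+1.
\]

\emph{Step 3: bounding dimensions.} Put $\Delta=e(e+3)$. For $1\le j\le e$, choose $\lceil h/\binom{j-1+\Delta}{\Delta}\rceil$ random forms of degree $\Delta$ on $\F^h$. They vanish on a given $j$-dimensional subspace with probability at least $q^{-2h}$. They vanish on some $(j+1)$-dimensional subspace with probability at most
\[
q^{(j+1)h-h(j+\Delta)/j}\le q^{-3h}.
\]
Apply this with $j=k$ and with $j=e$. With probability at least $q^{-4h}/4$, we obtain zero sets $Z_1\supseteq W^*$ and $Z_2\supseteq R^*$ that contain no subspace of dimension above $k$ and $e$, respectively.

\emph{Step 4: the variety.} On $(w_1,\dots,w_d,u,v)\in(\F^h)^{d+2}$ impose
\[
w_i\in Z_1,\qquad u\in Z_2,\qquad u\cdot v=0,\qquad v\cdot\Lambda_j\Big(\bigotimes_{i}w_i\epsilon_{c_i}'\Big)=0
\]
for all $j$ and all $c\in\{1,\dots,k\}^d$. Here $\epsilon_1,\dots,\epsilon_k$ is the standard basis of $\F^k$. The subspace $(W^*)^d\times R^*\times(R^*)^\perp$ has dimension $dk+h$ and satisfies these equations.

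Let $X$ be any subspace of at least this dimension that satisfies them. Its projections $W_i$ have dimension at most $k$. Its projection $X'$ to $(u,v)$ is totally singular for $u\cdot v$, so $\dim X'\le h$. Hence all these bounds are equalities, and $X=\prod_iW_i\times X'$.

Let $R$ and $Y$ be the projections of $X'$ to $u$ and to $v$. Then $\dim R\le e$, so $\dim Y\ge h-e$. The last equations give $Y\perp R(\mathbf W)$. By Step 2, all $W_i=W^*$ and $Y=(R^*)^\perp$. It follows that $X'=R\times Y$ with $\dim R=e$, and $u\cdot v=0$ forces $R=R^*$.

Finally add $dh-2dk$ unconstrained coordinates. The unique subspace then has dimension $\ell=dh+h-dk$, which is half the ambient dimension. It determines $W^*$ and hence $z^*$.
\end{proof}

We need two results from additive combinatorics, valid in any abelian group. The Balog--Szemer\'edi--Gowers theorem \cite{TV} states that if $E$ has at least $\tau|E|^3$ solutions of $x_1+x_2=x_3+x_4$, then some $E'\subseteq E$ has $|E'|\ge c|E|$ and $|E'+E'|\le|E'|/c$. The Green--Ruzsa theorem \cite{GR} states that such an $E'$ lies in a set $H+P$ of size at most $|E'|/c'$. Here $H$ is a subgroup and $P$ is a progression of rank at most $r$. The constants $c,c'>0$ and $r$ depend only on $\tau$.

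\begin{lem}\label{energy}
Let $0<\tau<1$ and $q=p^{r+1}$, where $p$ is a prime larger than $\Delta/c'$ and $1/(c\tau^{1/3})$. Let $\Omega,S$ be as in Lemma \ref{variety}, and let $B\ge q^\ell$. If a real function $g$ is supported on a set $E\subseteq\Omega\setminus S$ with $|E|\le B$, then
\[
\|g*g\|\le3\tau^{1/6}\sqrt B\,\|g\|^2 .
\]
\end{lem}
\begin{proof}
We first show that $E$ has at most $\tau B^3$ additive quadruples. Suppose not. Then $|E|\ge\tau^{1/3}B$, and the two theorems apply. Since $|P|\le p^r$, we get
\[
|H|\ge c\tau^{1/3}q^\ell p^{-r}>q^{\ell-1}.
\]
Some coset $x+H$ with $x\in E'$ contains points of $E'$ with density at least $c'>\Delta/p$. Parametrize this coset by an $\F_p$-basis of $H$. By the Schwartz--Zippel lemma, each defining form of $\Omega$ restricts to the zero polynomial. By homogeneity, $\Omega$ contains the $\F$-span of $x$ and $H$. This span has dimension at least $\ell$, so it equals $S$. That contradicts $x\notin S$.

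Now let $\|g\|=1$. Write $g=g_1+g_2$, where $g_1$ keeps the values above $\tau^{-1/6}/\sqrt B$ in magnitude. Then $\|g_1\|_1\le\tau^{1/6}\sqrt B$. The bound on quadruples gives $\|g_2*g_2\|\le\tau^{1/6}\sqrt B$. The lemma follows from $g*g=g_2*g_2+g_1*(g+g_2)$ and Young's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Take $\Omega,S$ and $q$ as in the two lemmas. For a set $X$ closed under scalars, let $[X]$ be its set of projective points. Put
\[
k_0=|[S]|=\frac{q^\ell-1}{q-1},\qquad K=2k_0,\qquad s=\lceil tK\rceil.
\]
In this proof $o(1)$ refers to $h\to\infty$.

\emph{The matrix.} Define a matrix indexed by $[\F^{2\ell}]$ by
\[
F_{v,u}=q^{-\ell}\big(q\,\one[u\cdot v=0]-1\big).
\]
It is the unitary Fourier transform acting on functions that are invariant under nonzero scalars, with the coordinate at $0$ omitted. Parseval's identity gives
\[
\|Ff\|^2=\|f\|^2-(q-1)q^{-2\ell}\Big(\sum_u f_u\Big)^2.
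\]
This is $(1-o(1))\|f\|^2$ for $s$-sparse $f$. Also $F\one_{[S]}=\one_{[S^\perp]}-q^{-\ell}\one$.

Add $q^{-\ell}/k_0$ to every entry of $F$ and keep only the columns in $[\Omega]$. Call the result $F_0$. The added term has norm $o(1)$ on $s$-sparse vectors. Put
\[
A=\begin{pmatrix}F_0&-\mathrm{Id}\\ s^{-1/2}\one'&s^{-1/2}\one'\end{pmatrix},\qquad x=\begin{pmatrix}\one_{[S]}\\ \one_{[S^\perp]}\end{pmatrix}.
\]
Then $x$ is $K$-sparse and $y=Ax=(0,\dots,0,K/\sqrt s)'$. Both $A$ and $y$ can be computed without knowing $S$.

\emph{Its quadratic form.} Let $v=(f,f')$ be an $s$-sparse unit vector. Write $a=\sum_{[S]}f_u$ and $b=\sum_{[S^\perp]}f'_u$. We split $\langle Ff,f'\rangle$ into three parts.

The block $[S^\perp]\times[S]$ of $F$ is constant and contributes $ab/k_0+o(1)$.

Next, $Ff_{[S]}$ takes the same value at a point $[u]\notin[S^\perp]$ and at all $q^\ell$ points $[u+u']$, $u'\in S^\perp$. Its entries outside $[S^\perp]$ are thus at most $q^{-\ell/2}$ in magnitude. They contribute at most $\sqrt{3t/(q-1)}$ in magnitude.

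Finally, lift $f-f_{[S]}$ to a function $g$ on $\Omega\setminus S$, and lift $\supp f'$ to a set $E_2$. Both supports have size at most $B=3tq^\ell$. By Lemma \ref{energy},
\[
\|\hat g_{E_2}\|^4\le B\|\hat g\|_4^4=Bq^{-2\ell}\|g*g\|^2\le81t^2\tau^{1/3}\|g\|^4 .
\]
So for any $\epsilon>0$, if $\tau$ is small and $q,h$ are large, $\|Av\|^2$ is within $\epsilon$ of
\[
\mathcal Q=1-\frac{4ab}K+\frac1s\Big(\sum_iv_i\Big)^2 .
\]

\emph{Its RIC.} We claim that $1-\rho\le\mathcal Q\le2$, where $\rho=\sqrt{1-K/s}\ge1/2$. Let $E\supseteq\supp v$ have size $s$. Suppose it meets the two halves of $\supp x$ in $k_1$ and $k_2$ points.

If $ab\ge0$, the upper bound follows from Cauchy--Schwarz. If $ab<0$, it follows from
\[
1-\frac1s\Big(\sum_iv_i\Big)^2=\min_c\sum_{i\in E}(v_i-c)^2\ge\frac{k_1k_2}{k_1+k_2}\Big(\frac a{k_1}-\frac b{k_2}\Big)^2\ge\frac{4|ab|}K .
\]
For the lower bound use $4ab\le(a+b)^2$, and put $\theta=(k_1+k_2)/K$. The nonzero eigenvalues of $\one_E\one_E'/s-x_Ex_E'/K$ are roots of
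\[
X^2-(1-\theta)X-\theta+\theta^2(1-\rho^2).
\]
One root is nonnegative. At $X=-\rho$ this polynomial equals $(1+\rho)(1-\theta)(\rho-\theta(1-\rho))\ge0$. So both roots are at least $-\rho$, which proves the claim.

We have $2/(1-\rho)\to\kappa_\BP(t)+1<\kappa(\delta)$. For small $\epsilon$ we may therefore replace $s^{-1/2}$ by a close rational number and rescale $A,y$ so that $\delta_{tK}\le\delta$.

\emph{The running time.} Suppose that $\Rec(t,\delta)$ has a randomized polynomial-time algorithm. The constants $\epsilon$ and $\tau$ do not depend on $k$. Taking the least admissible prime gives $\log q=O(\log^2k)$. Pad a formula with $n_0$ variables by forced variables, so that $h=\lceil n_0/k\rceil+k$. The recovery instance then has size
\[
q^{O(\ell)}=2^{O(h\log^3k)}.
\]
Repeat the construction $q^{7h}$ times. Each time, run the algorithm with a time limit and test the assignment read from its output. If the formula has exactly one satisfying assignment, we find it with high probability. The total time is $2^{O(n_0\log^3k/k)}$, with an implied constant independent of $k$. For large $k$ this contradicts the randomized ETH.
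\end{proof}

\end{document}
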